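# Sharp Stability Thresholds for Distributed Estimation of Randomly Wired Interconnected Systems: Time-Varying and Time-Invariant Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a randomly wired large-scale interconnected system (LIS) admits a distributed estimator whose error bound does not depend on its size. The LIS contains $N$ copies of each of finitely many linear time-invariant subsystem types, driven by nondegenerate Gaussian noises. The types form a strongly connected pattern, and each link of the pattern is realized by a uniformly random permutation of the copies. An estimator may be nonlinear, know the wiring and send messages of any length, but a message crosses at most one link per step. If the wiring is redrawn at every step, a size-independent estimator exists for large $N$ exactly when the one-copy system is detectable and the distributed modified Riccati equation (DMRE) is bounded with decoupling variable one. If the wiring is fixed, the exact condition, with probability tending to one, is this detectability together with a family of local linear matrix inequalities indexed by the unit disc. In both cases, an exponentially stable estimator with size-independent local memory comes arbitrarily close to the best asymptotic mean-square error of all distributed estimators. For identical subsystems on random regular graphs of even degree, the threshold is given in closed form.

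**Index Terms:** Distributed estimation, large-scale interconnected systems, random networks, stability analysis.

## I. Introduction

A large-scale interconnected system (LIS) is often assembled from many copies of a few kinds of subsystem, each coupled to a few neighbors. A distributed estimator for it should have local memory and error bounds that remain fixed as the network grows. Detectability does not guarantee this, because an error can travel through the couplings as fast as the measurements needed to correct it.

One family of distributed Kalman filters neglects the correlations between local errors [2]. Farina and Carli [3] obtain valid covariance bounds by inflating local covariances by the number of successors, and [4] gives distributed sufficient conditions for arbitrary coupling structures. Our starting point is the work of Hu, Chen, Wang, Ho, Zhang and Yu [1]. They inflate a distributed modified Riccati equation (DMRE) by the out-degree or in-degree plus one, and prove stability results when it is bounded. They also characterize boundedness by a linear matrix inequality (LMI) and represent an LIS as the mean of a Markov jump system.

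Exact results are known in other settings. Park and Martins [5] treat a fixed network in which every node estimates the whole state. Spatially invariant systems can be analyzed by Fourier transform [6], and finite communication speed in that setting is studied in [7]. LMIs with one multiplier per link appear in [8]. Near-optimality of local controllers is proved in [9] for graphs of subexponential growth.

These works leave three questions open. i) The LMI of [1] decides whether one recursion is bounded, but not whether another distributed estimator could succeed when it fails. ii) They do not say whether inflation is needed on a typical network. iii) Typical sparse networks have exponentially growing neighborhoods, so the methods of [6], [7], [9] do not apply to them.

We answer these questions for the random wiring model of Section III, which is the random graph cover of [10]. Its one-copy version is called the *base*. For wiring redrawn at every step, we prove the following.

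- A size-independent estimator exists for large networks if and only if the base is detectable and the DMRE is bounded without inflation.
- The uninflated DMRE gives the best asymptotic mean-square error of all distributed estimators.

Fixed wiring is harder. An error can stay at a subsystem or return along the link it has just crossed, so correlations persist even without short cycles. Our main results concern this case.

- A size-independent covariance bound is achievable with probability tending to one if and only if the base is detectable and a family of local LMIs is feasible.
- The LMIs define an index $\rho_*$. If $\rho_*<1$ and the base is detectable, one finite-memory estimator is exponentially stable and nearly optimal. If $\rho_*>1$, the error per subsystem of every distributed estimator grows at least like a power of the network size.
- For identical subsystems on random regular graphs of even degree, $\rho_*$ is given by a Hautus test of the size of one subsystem.

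The proofs use Haagerup's inequality [11], the strong convergence theorem of Bordenave and Collins [12], and Allan's local principle for one-sided inverses [13].

*Notations.* The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. Matrix inequalities are in the semidefinite order. For Hermitian $X$, write $X[y]=y^*Xy$, and let $X[p;y]$ be its value on the stacked vector. The spectral radius is $\rho(\cdot)$. The largest modulus of an unobservable eigenvalue of $(C,M)$ is $\rho_u(C,M)$, taken as zero if there is none. "With high probability" means with probability tending to one as $N\to\infty$.

## II. Polynomials of Random Permutations

Let $\mathbb F$ be a finitely generated free group. A *polynomial* is a finite sum $X=\sum_{g\in\mathbb F}X_g\,g$ with matrix coefficients. Assigning a permutation of a set $\Omega$ to each generator gives permutations $\pi_g$ and operators $(\Pi_gy)_\nu=y_{\pi_g^{-1}(\nu)}$ on $\ell_2(\Omega)$.

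**Definition 1.** Put
$$X(\Pi)=\sum_gX_g\otimes\Pi_g,\qquad X^\circ=\sum_gX_g,\qquad \|X\|_2^2=\sum_g\|X_g\|_F^2.$$
The *regular norm* $\|X\|_r$ is $\|X(\Pi)\|$ when $\mathbb F$ acts on $\Omega=\mathbb F$ by left multiplication.

We have $\|X(\Pi)\|\le\sum_g\|X_g\|$ and $\|XY\|_2\le\|X\|_2\|Y\|_r$. If $X$ has $n$ rows, then $\|X\|_2\le\sqrt n\|X\|_r$.

**Lemma 1** (Haagerup [11]). If $X$ is supported on words of length at most $t$, then $\|X\|_r\le(t+1)^{3/2}\|X\|_2$, whatever the number of generators.

The original statement has constant $m+1$ for scalar polynomials supported on words of length exactly $m$. The form above follows by the Cauchy–Schwarz inequality over lengths and matrix entries.

**Lemma 2** (Bordenave and Collins [12]; see also [14]). Assign independent uniform permutations of $N$ points to the generators. For every fixed $X$ and $\varepsilon>0$, with high probability,
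$$\|X(\Pi)\|\le\max\{\|X^\circ\|,\|X\|_r\}+\varepsilon.$$

Here $X^\circ$ is the action on constant vectors, and the cited theorem bounds the action on their orthogonal complement.

## III. Problem Formulation

### A. The system

There are $s$ subsystem types, with state dimensions $n_i$ and $n=\sum_in_i$. They are joined by a finite nonempty set $\mathcal E$ of directed links. Link $e$ runs from type $\sigma(e)$ to type $\tau(e)$ and carries a coupling matrix $A_e$, possibly zero. Loops and parallel links are allowed.

Some links are grouped into *two-way* pairs $\{e,\bar e\}$ of distinct links with opposite directions. Let $\mathbb I_i$ and $\mathbb O_i$ be the sets of links entering and leaving type $i$. We assume that this directed graph is strongly connected.

A *wiring* assigns a permutation $\pi_e$ of $\{1,\dots,N\}$ to each link, with $\pi_{\bar e}=\pi_e^{-1}$. Copy $\nu$ of type $i$ obeys
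$$\begin{aligned}
x_{i,\nu}(k)&=A_{ii}x_{i,\nu}(k-1)+\sum_{e\in\mathbb I_i}A_e\,x_{\sigma(e),\pi_e^{-1}(\nu)}(k-1)+w_{i,\nu}(k),\\
z_{i,\nu}(k)&=C_ix_{i,\nu}(k)+v_{i,\nu}(k).
\end{aligned}\tag{1}$$
Signals vanish for $k<0$, so $x(0)=w(0)$. The noises are centered Gaussian vectors, independent of one another and of the wiring, with covariances $Q_i\ge qI$ and $R_i\ge qI$, where $q>0$.

The permutations are uniform and independent apart from the pairing. In the *time-invariant case* they are drawn once. In the *time-varying case* they are drawn independently at every step. The local matrices are constant in both cases.

Let $\mathbb F$ have one generator for each unpaired link and one for each pair, with $\bar e=e^{-1}$. The transition matrix of (1) is $A(\Pi)$, where the $(i,j)$ block of the polynomial $A$ is $\delta_{ij}A_{ii}+\sum_{e:\,j\to i}A_e\,e$. Fix $\alpha>0$ with $\|A(\Pi)\|\le\alpha$ for all wirings, finite or infinite.

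The block-diagonal matrices $C,Q,R$ are identified with their Kronecker products with an identity. The *base* is $(C,A^\circ)$, and $\rho_0=\rho_u(C,A^\circ)$. It is detectable exactly when $\rho_0<1$.

### B. Distributed estimators

**Definition 2.** An estimator is *distributed* if $\hat x_{i,\nu}(k)$ is a square-integrable function of the entire wiring and of those measurements that can reach $(i,\nu)$ by time $k$ while crossing at most one link per step.

Put
$$\tilde x=x-\hat x,\qquad \Sigma(k)=\mathrm E[\tilde x(k)\tilde x(k)^\top\mid\text{wiring}],\qquad \mathrm{MSE}(k)=\mathrm{Tr}\,\Sigma(k)/N.$$
We ask when $\|\Sigma(k)\|$ can be bounded independently of $k$ and $N$.

The estimator of [1] is distributed. It is
$$\hat x(k)=(I-K(k)C)A(\Pi)\hat x(k-1)+K(k)z(k),\tag{2}$$
with local gains $K_i(k)=P_i(k)C_i^\top R_i^{-1}$ given by the DMRE
$$\begin{aligned}
P_i(k)&=\big(\bar P_i(k)^{-1}+C_i^\top R_i^{-1}C_i\big)^{-1},\qquad \bar P_i(0)=Q_i,\\
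\bar P_i(k+1)&=\vartheta_i^2\Big(A_{ii}P_i(k)A_{ii}^\top+\sum_{e\in\mathbb I_i}A_eP_{\sigma(e)}(k)A_e^\top\Big)+Q_i.
\end{aligned}\tag{3}$$
The decoupling variables in [1] satisfy $\vartheta_i^2=|\mathbb O_i|+1$ or $\vartheta_i^2=|\mathbb I_i|+1$.

### C. Finite-memory designs

A *walk* into type $i$ is a word $g=e_1\cdots e_m$ with $\tau(e_1)=i$ and $\tau(e_{l+1})=\sigma(e_l)$. Its length is $|g|=m$ and its source is $\sigma(g)=\sigma(e_m)$. The empty walk has source $i$. A walk is *non-backtracking* if no link is followed by its partner.

The non-backtracking walks into $i$ form a tree $\mathcal T_i$, and they are distinct elements of $\mathbb F$. Let $\mathcal P_t$ consist of the polynomials whose $(i,j)$ block is supported on such walks from $j$ to $i$ of length at most $t$.

In the time-varying case, use separate generators $e^{(t)}$ for each lag $t$, evaluated at the wiring of time $k-t$. A *timed walk* consists of links and pauses, and a link in position $t+1$ is read as $e^{(t)}$. Define $\mathcal P_t$ using timed walks of $t$ steps. Distinct timed walks of $t$ steps into $i$ are again distinct group elements.

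A walk $g$ ending at subsystem $(i,\nu)$ starts at $\phi(g)=(\sigma(g),\pi_g^{-1}(\nu))$. The subsystem is *$T$-tree-like* if $\phi$ is injective on the walks of $\mathcal T_i$ of length at most $T$. In the time-varying case, we require injectivity on timed walks of $t$ steps for each $t\le T$.

**Definition 3.** A *design* of length $T$ is a sequence of real polynomials $H_t\in\mathcal P_t$, $0\le t<T$. It determines
$$W_0=I,\qquad E_t=W_t-H_tC,\qquad W_{t+1}=E_tA,\tag{4}$$
where $A$ carries lag $t$ in the time-varying case. Its *residual* is $W=W_T$.

For any sequence $x$, with $w(k)=x(k)-A(\Pi)x(k-1)$, induction on $T$ gives
$$x(k)=W_Tx(k-T)+\sum_{t<T}\big(E_tw(k-t)+H_tCx(k-t)\big).\tag{5}$$
Polynomials acting on signals are evaluated at the wiring. Identity (5) also holds for arbitrary matrices $H_t$.

A design defines the estimator
$$\hat x(k)=W\hat x(k-T)+\sum_{t<T}H_tz(k-t),\tag{6}$$
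whose error satisfies
$$\tilde x(k)=W\tilde x(k-T)+\sum_{t<T}\big(E_tw(k-t)-H_tv(k-t)\big).\tag{7}$$
To run (6), subsystems forward measurements and estimates for at most $T$ steps. Each needs to know only the design, its type and the labels of its links. Its memory does not depend on $N$.

The *cost* of the design is
$$J=\sum_{t<T}\big(\|E_t\sqrt Q\|_2^2+\|H_t\sqrt R\|_2^2\big).\tag{8}$$
By (7),
$$\Sigma(k)\le W\Sigma(k-T)W^\top+V,\qquad V=\sum_{t<T}\big(E_tQE_t^\top+H_tRH_t^\top\big),\tag{9}$$
again evaluated at the wiring. The norm of $V$ is bounded over all wirings. At a $T$-tree-like subsystem, the rows of $E_t(\Pi)$ and $H_t(\Pi)$ list the polynomial coefficients without overlap. Lemma A2 therefore gives $\mathrm{Tr}\,V/N\to J$ in probability and in mean.

A design can be *followed by* a second design $(H'_t)$ by setting $H_{T+t}=WH'_t$, with lags shifted by $T$ in the time-varying case. Then $E_{T+t}=WE'_t$. The new residual is $WW'$, and the new cost is at most
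$$J+\|W\|_2^2\,\kappa',\tag{10}$$
where $\kappa'$ is (8) for the second design with $\|\cdot\|_r$ in place of $\|\cdot\|_2$.

## IV. Stability Analysis for the Time-Varying Case

Throughout this section, $\vartheta_i=1$. The map in (3) is monotone and $\bar P_i(1)\ge\bar P_i(0)$, so $P_i(k)$ is nondecreasing. Put
$$J_{\rm tv}=\lim_{k\to\infty}\sum_i\mathrm{Tr}\,P_i(k).$$
When this is finite, let $P$ and $K$ be the limiting block-diagonal covariance and gain.

**Proposition 1.** Suppose $J_{\rm tv}<\infty$. The design $H_t=W_tK$, of any length, has cost at most $J_{\rm tv}$, and $\|W_t\|_r\to0$.

*Proof.* For block-diagonal $X$, define
$$\mathfrak L(X)_i=(I-K_iC_i)\Big(A_{ii}X_iA_{ii}^\top+\sum_{e\in\mathbb I_i}A_eX_{\sigma(e)}A_e^\top\Big)(I-K_iC_i)^\top.$$
Each block row of $W_t$ is a sum over timed walks, no two of which share a group element. Hence $\|W_t\sqrt X\|_2^2=\mathrm{Tr}\,\mathfrak L^t(X)$ for $X\ge0$.

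The limit of (3) is
$$P=\mathfrak L(P)+U,\qquad U=(I-KC)Q(I-KC)^\top+KRK^\top.$$
The matrix $[I-KC,\ K]$ has full row rank, so $U>0$. Thus $\mathfrak L(P)\le\beta^2P$ for some $0<\beta<1$, and $\|W_t\|_2=O(\beta^t)$. Lemma 1 gives $\|W_t\|_r\to0$. The cost is $\sum_{t<T}\mathrm{Tr}\,\mathfrak L^t(U)\le\mathrm{Tr}\,P$. ∎

**Theorem 1.** Consider the LIS (1) in the time-varying case.

1) For each fixed $T$, every distributed estimator satisfies
$$\mathrm E[\mathrm{MSE}(k)]\ge(1-o(1))\sum_i\mathrm{Tr}\,P_i(T),\qquad k\ge T,$$
as $N\to\infty$, uniformly in $k$ and the estimator. If $\rho_0\ge1$, then $\mathrm{MSE}(k)\to\infty$ for every $N$.

2) Suppose $J_{\rm tv}<\infty$ and $\rho_0<1$. For each $\varepsilon>0$ there are a design and constants $N_0,\gamma$ such that, for all $N\ge N_0$ and all $k$,
$$\mathrm E\|W(\Pi)\|^2\le\tfrac12,\qquad \mathrm E\|\Sigma(k)\|\le\gamma,\qquad \mathrm E[\mathrm{MSE}(k)]\le J_{\rm tv}+\varepsilon.$$
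In particular, (7) is exponentially mean-square stable.

3) If also $\rho((I-KC)A^\circ)<1$, the estimator in 2) can be taken to be (2) with the constant gain $K$.

*Proof.* 1) Fix a wiring for which $(i,\nu)$ is $T$-tree-like at time $k$. Reveal to the estimator all noises before time $k-T$. The subsystem–time pairs in $[k-T,k]$ from which a message can reach $(i,\nu)$ by time $k$ form a tree.

Up to a known constant, the state at a vertex depends only on the noises in its subtree. Different children have disjoint subtrees, so their states and measurements are independent. Induction from the leaves shows that the conditional covariances obey (3) with $\vartheta_i=1$. The mean-square error at the root is therefore at least $\mathrm{Tr}\,P_i(T)$. Lemma A2 gives the first assertion, and Lemma A1 gives the second.

2) Fix $0<\delta<1/2$. Take a long design from Proposition 1 and follow it by the design of Lemma A3. By these results and (10), the combined design has cost at most $J_{\rm tv}+\delta$, and its residual satisfies $\max\{\|W\|_r^2,\|W^\circ\|^2\}<\delta$.

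Since $\|W(\Pi)\|$ is bounded over all wirings, Lemma 2 gives $\mathrm E\|W(\Pi)\|^2\le\delta$ for large $N$. Also $\mathrm E\,\mathrm{Tr}\,V/N\le J_{\rm tv}+2\delta$ for large $N$. In (9), $W$ is independent of $\Sigma(k-T)$. Taking norms or traces and iterating gives
$$\mathrm E\|\Sigma(k)\|\le\frac{\sup\|V\|}{1-\delta},\qquad \mathrm E[\mathrm{MSE}(k)]\le\frac{J_{\rm tv}+2\delta}{1-\delta}.$$
Choose $\delta$ small enough.

3) Now $W_t^\circ=((I-KC)A^\circ)^t\to0$, so Lemma A3 is not needed. For the design of Proposition 1, (6) is the $T$-fold iterate of (2). ∎

**Remark 1.** The Markov argument of [1] bounds a sum over walks by Jensen's inequality and loses a factor $\sqrt{|\mathbb I_i|+1}$ at every step. On a random wiring, Lemmas 1 and 2 reduce the total loss to a polynomial in the number of steps, outside the $n$ directions that are constant across copies. For a base without loops or parallel links, the condition $J_{\rm tv}<\infty$ is decided by the LMI of [1, Theorem 4] with $\vartheta=1$.

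## V. Stability Analysis for the Time-Invariant Case

### A. A local LMI test

Define
$$\rho_*=\inf\big\{\|W\|_r^{1/T}:\ W\text{ is the residual of a design of length }T\ge1\big\}.\tag{11}$$
Dividing $A$ by $\eta>0$ divides $\rho_*$ by $\eta$. We now characterize this index by inequalities whose size depends only on the base.

For a type $j$ and $e\in\mathbb O_j\cup\{\varnothing\}$, let $\mathbb I_j^e=\mathbb I_j\setminus\{\bar e\}$ if $e$ is two-way, and $\mathbb I_j^e=\mathbb I_j$ otherwise. Let $\xi=(p,y,(u_f)_{f\in\mathbb I_j^e})$, where $p\in\mathbb C^{n_{\tau(e)}}$, $y\in\mathbb C^{n_j}$ and $u_f\in\mathbb C^{n_{\sigma(f)}}$. These are the values at the parent of a tree vertex, at the vertex, and at its children. Put
$$D_{j,e}(\lambda)\xi=\begin{bmatrix}y-\lambda A_{jj}y-\lambda^2A_{\bar e}\,p-\sum_{f\in\mathbb I_j^e}A_fu_f\\ C_jy\end{bmatrix}.$$
The term with $A_{\bar e}$ is present only for two-way $e$. For $e=\varnothing$, the variable $p$ and all terms containing it are omitted.

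**Condition 1.** For every complex $\lambda$ with $|\lambda|\le1$, there are Hermitian matrices $X_e$, $e\in\mathcal E$, such that
$$\|D_{j,e}(\lambda)\xi\|^2+\sum_{f\in\mathbb I_j^e}X_f[y;u_f]-X_e[p;y]>0\tag{12}$$
for all $j$, all $e\in\mathbb O_j\cup\{\varnothing\}$ and all $\xi\ne0$.

For an assignment $y=(y_g)_{g\in\mathcal T_i}$ and a vertex $g=g'e$, write $\xi_g=(y_{g'},y_g,(y_{gf})_f)$ and $D\xi_g=D_{\sigma(g),e}(\lambda)\xi_g$. The root uses $e=\varnothing$.

**Proposition 2.** Condition 1 implies $\rho_*<1$.

*Proof.* *Step 1. Reconstruct the root value for one $\lambda$.* By strictness, there are $0<\beta<1$ and $\epsilon>0$ such that the left side of (12), with its sum multiplied by $\beta^2$, is at least $\epsilon\|\xi\|^2$.

Let $y$ have finite support in $\mathcal T_i$. Multiply the inequality at $g$ by $\beta^{2|g|}$ and sum. All terms containing the $X_e$ cancel, leaving
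$$\epsilon\|y_\varnothing\|^2\le\sum_g\beta^{2|g|}\|D\xi_g\|^2.$$
Thus $y_\varnothing$ is a bounded linear function of $(\beta^{|g|}D\xi_g)_g\in\ell_2$. The Riesz representation theorem gives matrices $G_g^i,H_g^i$ with
$$y_\varnothing=\sum_g[G_g^i,\ H_g^i]\,D\xi_g,\qquad \sum_g\beta^{-2|g|}\big\|[G_g^i,\ H_g^i]\big\|_F^2<\infty.\tag{13}$$

*Step 2. Express (13) in a Banach algebra.* Let $\mathcal A$ consist of the series $\sum_{t\ge0}Z_t\zeta^t$ with complex $n\times n$ coefficients $Z_t\in\mathcal P_t$ and finite norm $\sum_t\|Z_t\|_r$. Since $\mathcal P_t\mathcal P_{t'}\subset\mathcal P_{t+t'}$, this is a unital Banach algebra. The element $\zeta$ is central and has norm one. Rectangular series are defined in the same way.

Put $Y_g=\zeta^{|g|}g\,\iota_{\sigma(g)}$, where $\iota_j$ is block row $j$ of the identity. For $g=g'e$ and $j=\sigma(g)$, the relation $g\bar e=g'$ gives
$$Y_g(I-\zeta A)=Y_g-\zeta A_{jj}Y_g-\zeta^2A_{\bar e}Y_{g'}-\sum_{f\in\mathbb I_j^e}A_fY_{gf},\tag{14}$$
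with the same omissions as in $D$.

Let $G^\lambda$ have block rows $\sum_gG_g^iY_g$, and form $H^\lambda$ likewise. Replacing the displayed factors $\zeta,\zeta^2$ on the right of (14) by $\lambda,\lambda^2$ gives the first component of $D$. Comparing the coefficient of each $y_g$ in (13), we obtain
$$G^\lambda(I-\zeta A)+H^\lambda C=I-(\zeta-\lambda)F^\lambda,\tag{15}$$
where block row $i$ of $F^\lambda$ is
$$\sum_gG_g^i\big(A_{jj}Y_g+(\zeta+\lambda)A_{\bar e}Y_{g'}\big).$$
Each vertex has at most $|\mathcal E|$ children. By (13) and Lemma 1, the degree-$t$ coefficients of $G^\lambda,H^\lambda,F^\lambda$ have regular norms $O((t+1)^{3/2}\beta^t)$. All three series therefore have finite norm.

*Step 3. Combine all values of $\lambda$.* This is Allan's argument [13]. The elements $G(I-\zeta A)+HC$ form a left ideal of $\mathcal A$. If it is proper, it lies in a maximal left ideal $\mathcal M$, which is closed.

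Multiplication by $\zeta$ on $\mathcal A/\mathcal M$ has a spectral value $\lambda$ with $|\lambda|\le1$. Then $\zeta-\lambda$ is a non-bijective endomorphism of a simple module, so it is zero. Hence $\zeta-\lambda\in\mathcal M$, and (15) gives $I\in\mathcal M$, a contradiction. Therefore
$$G(I-\zeta A)+HC=I\tag{16}$$
for some series $G,H$ of finite norm.

Taking real parts, we may assume that their coefficients are real. By (16), $G_0=I-H_0C$ and $G_t=G_{t-1}A-H_tC$. Thus $G_t=E_t$ in (4), and $\|W_{t+1}\|_r\le\alpha\|G_t\|_r\to0$. ∎

**Proposition 3.** Each of the following implies Condition 1.

a) $\rho_*<1$.

b) There is $\gamma$ such that, for every $L$ and every type $i$, some wiring has an $L$-tree-like subsystem of type $i$ and admits a distributed estimator with $\sup_k\|\Sigma(k)\|\le\gamma$.

*Proof.* *Step 1. Obtain a contractive identity.* We find $b<1$ and $c$ such that, on wirings with arbitrarily large tree-like neighborhoods of each type,
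$$x=\mathbf Wx+\mathbf Gw+\mathbf HCx,\qquad \|\mathbf W\|\le b,\quad\|\mathbf G\|,\|\mathbf H\|\le c.\tag{17}$$
Here $x$ is any square-summable two-sided sequence and $w(k)=x(k)-A(\Pi)x(k-1)$. The bold symbols are finite convolutions on $\ell_2$ whose lag-$t$ coefficients reach across at most $t$ links.

In case a), use the infinite wiring on $\mathbb F$, where every subsystem is tree-like at every radius. Apply (5) to a design with $\|W\|_r<1$.

In case b), choose $T\ge4\gamma\alpha^2/q$ and apply Lemma A1 at time $T-1$. It gives matrices with
$$\sum_{t<T}\big(E_tE_t^\top+H_tH_t^\top\big)\le(\gamma/q)I.$$
Average (5) over the lengths $1,\dots,T$. The resulting operator is
$$(\mathbf Wx)(k)=\frac1T\sum_{t<T}E_tA(\Pi)x(k-t-1),$$
and $\|\mathbf W\|^2\le\gamma\alpha^2/(qT)\le1/4$. The other two norms are at most $T\sqrt{\gamma/q}$.

*Step 2. Restrict to the information available at one subsystem.* Take an $L$-tree-like subsystem of type $i$. Let $\mathcal K$ be the set of subsystem–time pairs from which a message can reach it by time $0$. For each operator in (17), the output on $\mathcal K$ depends only on the input on $\mathcal K$. Therefore
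$$\|x\|_{\mathcal K}^2\le c'\big(\|w\|_{\mathcal K}^2+\|Cx\|_{\mathcal K}^2\big),\qquad c'=\frac{2c^2}{(1-b)^2}.\tag{18}$$

Fix $|\lambda|<1$ and a finitely supported $y$ on $\mathcal T_i$, and take $L$ larger than the depth of its support. For $g$ in the support and $t\ge|g|$, put
$$x_{\phi(g)}(-t)=\lambda^{t-|g|}y_g,$$
and let all other values be zero. Then $\|x\|_{\mathcal K}^2=\|y\|^2/(1-|\lambda|^2)$.

For $t<L$, the points of $\mathcal K$ at time $-t$ correspond bijectively to the walks with $|g|\le t$. At such a point, direct substitution shows that $w$ stacked on $Cx$ equals $\lambda^{t-|g|}D\xi_g$. The times $t\ge L$ contribute at most a constant times $\sum_{t\ge L}\|x(-t)\|^2$, which tends to zero as $L\to\infty$. Hence (18) gives
$$\|y\|^2\le c'\sum_g\|D\xi_g\|^2.\tag{19}$$
By continuity, (19) also holds for $|\lambda|=1$.

*Step 3. Construct the multipliers.* We follow the variational construction of storage functions [15]. Each $y_g$ occurs in at most $|\mathcal E|+2$ of the tuples $\xi$. By (19), there is $\epsilon>0$ such that
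$$\ell_g=\|D\xi_g\|^2-\epsilon\|\xi_g\|^2\quad\text{satisfies}\quad\sum_g\ell_g\ge0\tag{20}$$
for every finitely supported assignment on every $\mathcal T_i$.

Let $\mathcal B_e\subset\mathcal T_{\tau(e)}$ be the branch of walks beginning with $e$. Define $X_e[p;y]$ as the infimum of $\sum_{g\in\mathcal B_e}\ell_g$ over finitely supported assignments with value $p$ at the root and $y$ at $e$.

This infimum is finite. Indeed, extend the assignment by zero to the other branches and use (20); the terms outside $\mathcal B_e$ depend only on $(p,y)$. It is a Hermitian form, because it is the decreasing limit of the minima over supports of bounded depth, which are Hermitian forms.

The subtree at any vertex ending in $f$ is a copy of $\mathcal B_f$. Minimizing separately on the subtrees of the children gives
$$X_e[p;y]\le\|D_{j,e}(\lambda)\xi\|^2-\epsilon\|\xi\|^2+\sum_{f\in\mathbb I_j^e}X_f[y;u_f].$$
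At a root, (20) gives the same inequality with zero on the left. These inequalities imply (12). ∎

Propositions 2 and 3 show that Condition 1 is equivalent to $\rho_*<1$. Consequently,
$$\rho_*=\inf\{\eta>0:\ \text{Condition 1 holds for }A/\eta\}.\tag{21}$$

**Remark 2.** Like the LMIs for a Markov jump system, (12) couples each mode to its successors. Here the modes are links, backtracking is forbidden, and no degree factor appears. The factors $\lambda$ and $\lambda^2$ account for a pause and a return trip. A solution at one $\lambda$ remains valid nearby, so finitely many solutions certify the whole disc.

### B. Stability and optimality on random wirings

Let $J(T)$ be the least cost of a design of length $T$. This is a finite-dimensional least-squares problem, and $J(T)$ is nondecreasing. Put $J_{\rm ti}=\lim_{T\to\infty}J(T)$.

**Theorem 2.** Consider the LIS (1) in the time-invariant case.

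1) Suppose the base is detectable and Condition 1 holds. Then $J_{\rm ti}<\infty$. Let $\varepsilon>0$ and $\max\{\rho_0,\rho_*\}<\eta<1$. There are a design and a constant $c$, independent of $N$, such that with high probability
$$\|\tilde x(k)\|\le c\sum_{t=0}^k\eta^t\big(\|w(k-t)\|+\|v(k-t)\|\big)\tag{22}$$
for all $k$ and all noise sequences, and
$$\sup_k\|\Sigma(k)\|\le c,\qquad \sup_k\mathrm{MSE}(k)\le J_{\rm ti}+\varepsilon.$$
There is also $T$ such that, with high probability, every distributed estimator has $\mathrm{MSE}(k)\ge J_{\rm ti}-\varepsilon$ for all $k\ge T$.

2) Suppose the base is not detectable or Condition 1 fails. For every $\gamma$, with high probability no distributed estimator satisfies $\sup_k\|\Sigma(k)\|\le\gamma$.

3) Suppose $\rho_*>1$. There is $\delta>0$ such that, with high probability, every distributed estimator has $\mathrm{MSE}(k)\ge N^\delta$ for all $k\ge\log N$.

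*Proof.* *Step 1. Bound every estimator from below.* The cost (8) splits into block rows that can be minimized separately. Write $J(T)=\sum_iJ_i(T)$ accordingly.

Let $(i,\nu)$ be $T$-tree-like and $k\ge T$. By Lemma A1, it suffices to consider a linear estimator. For $t<T$, row $(i,\nu)$ of its matrix $H_t$ is supported on the distinct subsystems $\phi(g)$, $|g|\le t$. These rows define row $i$ of a design, and the rows of $E_t$ correspond in the same way. Dropping the terms $t\ge T$ in Lemma A1 gives
$$\mathrm E\big[\|\tilde x_{i,\nu}(k)\|^2\mid\text{wiring}\big]\ge J_i(T).\tag{23}$$

*Step 2. Construct a stable design.* Under the assumptions of 1), choose $\max\{\rho_0,\rho_*\}<\eta_1<\eta$. By (11), some design of length $T_1$ has a residual of regular norm at most $\eta_1^{T_1}$.

Repeat it $m$ times and follow it by the design of Lemma A3. The resulting residual $W'$ has $\|W'\|_r$ and $\|(W')^\circ\|$ of order $O(\eta_1^{mT_1})$. For large $m$, we obtain a design $\mathcal D$ of length $T'$ with
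$$\max\{\|W'\|_r,\|(W')^\circ\|\}<\eta^{T'}.\tag{24}$$
By a geometric series, all repetitions of $\mathcal D$ have $\kappa'\le\bar\kappa$ for one constant $\bar\kappa$. Hence $J_{\rm ti}\le n\bar\kappa<\infty$. The lower bound in 1) now follows from (23) and Lemma A2.

*Step 3. Make the design nearly optimal.* A minimizer for $J(L)$ satisfies $\sum_{t<L}\|E_t\|_2^2\le J_{\rm ti}/q$. It can therefore be truncated at some length $T_2\le L$ with
$$\|W_{T_2}\|_2^2\le\frac{\alpha^2J_{\rm ti}}{qL}.$$
Follow this truncation by $m$ copies of $\mathcal D$. For large $L$, (10) bounds the cost by $J_{\rm ti}+\varepsilon/2$, whatever $m$ is.

Let $T_3=T_2+mT'$ be the total length. For large $m$, (24) shows that both norms of the residual $W$ are smaller than $\eta^{T_3}$. Lemma 2 then gives $\|W(\Pi)\|\le\eta^{T_3}$ with high probability. Iterating (7) gives (22), while (9) gives
$$\|\Sigma(k)\|\le\frac{\|V\|}{1-\eta^{2T_3}},\qquad \mathrm{MSE}(k)\le\frac{\mathrm{Tr}\,V/N}{1-\eta^{2T_3}}.$$
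Fix $m$ large enough and let $N\to\infty$. This proves 1).

*Step 4. Prove impossibility.* Lemma A1 covers an undetectable base. If the probability of achieving some bound $\gamma$ does not tend to zero, Lemma A2 supplies the wirings required in Proposition 3 b). Condition 1 must then hold. This proves 2).

For every design of length $T$, (11) and Lemma 1 give
$$\rho_*^T\le\|W_T\|_r\le\alpha T^{3/2}\|E_{T-1}\|_2.$$
Thus $J(T)\ge q\rho_*^{2T}/(\alpha^2T^3)$. Take $T=\lfloor\log N/(3\log(|\mathcal E|+1))\rfloor$. By Lemma A2 and Markov's inequality, with high probability at least half the copies of each type are $T$-tree-like. Then (23) gives $\mathrm{MSE}(k)\ge J(T)/2$ for $k\ge T$, which proves 3). ∎

**Remark 3.** Condition 1 is necessary for every family of wirings with arbitrarily large tree-like neighborhoods of each type, whether random or not. The positive result concerns typical wirings only. Its memory is independent of $N$, but may be large near the threshold. At $\rho_*=1$, we exclude a size-independent bound on $\|\Sigma(k)\|$ and make no claim about the average error.

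### C. Identical subsystems on random regular graphs

**Corollary 1.** Let $s=1$, with $d/2$ two-way loops, where $d\ge2$ is even. Write $A_0$ for the subsystem matrix, and let every link carry the matrix $A_1$. Put
$$\theta=\sqrt{d-1},\qquad M(\omega)=\omega A_0+\theta(1+\omega^2)A_1.$$
Then
$$\rho_*=\sup_{|\omega|\le1}\rho_u(C,M(\omega)).\tag{25}$$
A size-independent covariance bound is achievable with high probability if and only if $(C,A_0+dA_1)$ and all pairs $(C,M(\omega))$, $|\omega|\le1$, are detectable.

*Proof.* Here $A=A_0+A_1S$, where $S=\sum_ee$. In the regular representation, $S$ is self-adjoint with spectrum $[-2\theta,2\theta]$ [16].

Averaging coefficients over words of equal length is an orthogonal projection for $\|\cdot\|_2$. It commutes with right multiplication by $S$, and it maps $\mathcal P_t$ onto the polynomials of degree at most $t$ in $S$. It therefore turns a design with residual $W$ into one with residual $\widetilde W(S)$. By Lemma 1,
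$$\|\widetilde W(S)\|_r\le\sqrt n\,(T+1)^{3/2}\|W\|_r.$$

The function $\omega^T\widetilde W(\theta(\omega+\omega^{-1}))$ is a polynomial of the form
$$M(\omega)^T-\sum_{t<T}\widetilde H_t(\omega)\,CM(\omega)^{T-t},$$
with polynomial $\widetilde H_t$. Its norm is at most $\|\widetilde W(S)\|_r$ on the unit circle, and hence on the disc. Applying it to an unobservable eigenvector gives $\rho_u(C,M(\omega))^T\le\|\widetilde W(S)\|_r$. Using repetitions of the original design removes the polynomial factor. Thus $\rho_*\ge\rho_u(C,M(\omega))$.

For the reverse inequality, by scaling it suffices to prove $\rho_*<1$ when every $(C,M(\omega))$ is detectable. Consider the commutative Banach algebra of scalar series $\sum_th_t(S)\zeta^t$ with $\deg h_t\le t$, normed as in $\mathcal A$. For a character $\chi$, choose $|\mu_1|\ge|\mu_2|$ with
$$\mu_1+\mu_2=\chi(\zeta S)/\theta,\qquad \mu_1\mu_2=\chi(\zeta)^2.$$

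Define the Chebyshev polynomials $c_t$ by $c_t(\theta(\omega+\omega^{-1}))=\omega^t+\omega^{-t}$. They satisfy $\|c_t(S)\|_r\le2$, and their recurrence gives $\chi(c_t(S)\zeta^t)=\mu_1^t+\mu_2^t$. Since $|\mu_1\mu_2|\le1$, boundedness of this sequence forces $|\mu_1|\le1$.

Put $\omega=\chi(\zeta)/\mu_1$, or $\omega=0$ if $\mu_1=0$. Then $|\omega|\le1$ and $\chi(\zeta A)=\mu_1M(\omega)$. By the Hautus test, the stacked matrix $[I-\zeta A;\ C]$ has full column rank at every character. Its maximal minors therefore generate the unit ideal, and Cramer's rule gives a left inverse. This is (16), so $\rho_*<1$. The last assertion follows from Theorem 2. ∎

## VI. Example

In the setting of Corollary 1, take $Q=I$, $R=1$ and
$$A_0=\begin{bmatrix}a&0\\1&0\end{bmatrix},\qquad A_1=\begin{bmatrix}b&0\\c&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}.$$

First let $c=0$. Each sensor then sees the first state of its subsystem with a delay of one step, and the base is observable. A centralized estimator can use $(aI+bS(\Pi))z(k)$ for the first states and $z(k)$ for the second. Its covariance is bounded independently of $N$ for all $a$ and $b$.

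The upper-left entry $p(k)$ of the DMRE solution satisfies
$$p(k+1)=\vartheta^2db^2\,p(k)+1+\frac{2a^2\vartheta^2p(k)}{\vartheta^2p(k)+2}.$$
It is bounded exactly when $\vartheta^2db^2<1$. For fixed wiring, $(C,M(\omega))$ is observable unless $\omega=0$, where it has the unobservable eigenvalue $\theta b$. The thresholds are therefore as follows, for every $a$.

| Requirement | Exact range |
|---|---|
| DMRE bounded with $\vartheta^2=d+1$, as in [1] | $b^2<1/(d(d+1))$ |
| Size-independent distributed estimator, redrawn wiring | $b^2<1/d$ |
| Size-independent distributed estimator, fixed wiring | $b^2<1/(d-1)$ |
| Size-independent centralized estimator | all $b$ |

Inflation thus loses a factor of order $\sqrt d$ in the admissible coupling. The remaining restriction comes from the speed of communication, and no distributed estimator removes it.

Now let $0<2\theta c<1$. Within the unit disc, observability of $(C,M(\omega))$ fails only at the root of $\omega+\theta c(1+\omega^2)=0$, which is nonzero and interior. Formula (25) gives
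$$\rho_*=\frac{2\theta\,|b-ac|}{1+\sqrt{1-4\theta^2c^2}}.$$
Testing only the origin and the unit circle would miss this obstruction.

## VII. Conclusion

For randomly wired LISs built from a strongly connected finite pattern, we obtained necessary and sufficient conditions for size-independent estimation with one communication hop per step. Besides detectability of the base, redrawn wiring requires boundedness of the uninflated DMRE, and fixed wiring requires the LMIs (12). The impossibility results cover nonlinear estimators with unlimited memory and full knowledge of the network. When the conditions hold, a linear finite-memory estimator that does not know the wiring is stable and comes arbitrarily close to the optimal asymptotic mean-square error.

## Appendix

The following lemmas hold in both cases.

**Lemma A1.** Fix the wiring and a time $k$. Any distributed estimate can be replaced, without increasing $\Sigma(k)$, by a linear distributed estimate $\sum_{t=0}^kH_tz(k-t)$. With matrices $E_t$ defined by (4), its covariance is
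$$\sum_{t=0}^k\big(E_tQE_t^\top+H_tRH_t^\top\big).$$
If $\rho_0\ge1$, the trace of this matrix is at least $q(k+1)$.

*Proof.* Project each estimate in $L^2$ onto the linear span of the noise coordinates. An element of this span that is orthogonal to the available measurements is independent of them and centered. It is therefore orthogonal to the estimate, so the projection is a linear function of those measurements.

The state already lies in the span. The new error is thus the projection of the old one, and its second-moment matrix is no larger. The covariance formula follows from (5) with $T=k+1$.

If $A^\circ y=\mu y$ and $Cy=0$, with $y\ne0$ and $|\mu|\ge1$, then $E_t(y\otimes\mathbf 1)=\mu^t(y\otimes\mathbf 1)$. Hence $\|E_t\|_F\ge1$ for every $t$. ∎

**Lemma A2.** Let $m=(|\mathcal E|+1)^T<N$. A given subsystem fails to be $T$-tree-like with probability at most $m^2/(N-m)$.

*Proof.* Explore the walks in order of length, revealing one permutation value at a time. Stop when a link leads to a subsystem already seen. At most $m$ values are revealed. Before stopping, each requested value is still undetermined: a determined value would require backtracking along a fixed two-way link or an earlier collision. It is uniform on at least $N-m$ possibilities, at most $m$ of which cause a collision. Apply the union bound. ∎

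**Lemma A3.** There is a design with residual $B$ such that, for every $\eta>\rho_0$ and every design of length $T$ with residual $W$,
$$\|(WB)^\circ\|\le c_\eta\eta^T,$$
where $c_\eta$ depends only on $\eta$ and the base.

*Proof.* Let $\mathcal N$ be the unobservable subspace of the base, with orthogonal projection $P_{\mathcal N}$, and put $T_0=n+s-1$. The matrix $(I-P_{\mathcal N})(A^\circ)^{T_0-1}$ vanishes on $\mathcal N$. It therefore equals $\sum_{m<n}F_mC(A^\circ)^m$ for some matrices $F_m$.

By strong connectivity, any two types are joined by a walk of length at most $s-1$. For $s-1\le t<T_0$, we can thus choose $H_t\in\mathcal P_t$ with $H_t^\circ=F_{T_0-1-t}$. Set the other $H_t$ to zero. Then $B^\circ=P_{\mathcal N}(A^\circ)^{T_0}$ has range in $\mathcal N$.

By (4), $W^\circ$ agrees with $(A^\circ)^T$ on $\mathcal N$. The restriction of $A^\circ$ to $\mathcal N$ has spectral radius $\rho_0$, which gives the bound. ∎
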